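\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Least squares estimation for the Rosenblatt Ornstein-Uhlenbeck process
with periodic mean: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shevchenko and Tudor proved that the least squares estimator for the drift of a
Rosenblatt Ornstein-Uhlenbeck process with periodic mean is strongly consistent
and has a Rosenblatt limit law. We give a short proof of both results for all
$H\in(\frac12,1)$. Two elementary comparisons reduce the problem to one bound on
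the time integral of the process, which follows directly from the Langevin
equation. We also correct a sign in the limit matrix.
\end{abstract}

\noindent{\bf 2010 AMS Classification Numbers:} 62M09, 60G18, 60H07.

\smallskip
\noindent{\bf Key words:} Rosenblatt process, Ornstein-Uhlenbeck process,
periodic mean, least squares estimator, Skorohod integral.

\section{Introduction}

Ornstein-Uhlenbeck processes with a periodic mean describe data that revert to a
seasonal level. Their drift was estimated by Dehling, Franke and Kott \cite{DFK}
for Brownian noise. Fractional Brownian noise was treated by Dehling, Franke and
Woerner \cite{DFW} and by Bajja, Es-Sebaiy and Viitasaari \cite{BEV}. Shevchenko
and Tudor \cite{ST} then studied the non-Gaussian model
\begin{equation}\label{sde}
dX_t=(L(t)-\alpha X_t)\,dt+dZ_t,\qquad X_0=0,\qquad
L=\sum_{i=1}^p\mu_i\varphi_i,
\end{equation}
in which $Z$ is a Rosenblatt process of index $H\in(\frac12,1)$, $\alpha>0$, and
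the $\varphi_i$ are known periodic functions. Their main result concerns the
least squares estimator $\hat\vartheta_n$ of
$\vartheta=(\mu_1,\dots,\mu_p,\alpha)^T$ on the time interval $[0,n]$. It
converges almost surely to $\vartheta$, and $n^{1-H}(\hat\vartheta_n-\vartheta)$
converges in law to an explicit vector times a Rosenblatt random variable
\cite[Theorems 1 and 2]{ST}.

As in \cite{DFW}, the error has the form $Q_n^{-1}R_n$, where $Q_n$ is a Gram
matrix and $R_n$ is a vector of stochastic integrals. For $Q_n$, the proof in
\cite{ST} uses a stationary version of the process, the asymptotics of its
covariance, and a law of large numbers for its square due to Nourdin and Tran
\cite{NT}. That law is in turn deduced from the non-central limit theorem of
\cite{Tr}. (One could also use the ergodic theorem for the stationary process,
later obtained in \cite{GNNS} from a mixing criterion.) For $R_n$, the proof
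treats the periodic, transient and random parts of the integrand separately. It
expands covariances period by period, as in \cite{BEV}, and it takes from
\cite{HN,HNZ} the asymptotics of a fourfold integral in the three cases
$H<\frac34$, $H=\frac34$ and $H>\frac34$.

The proof below needs none of these results. With $Y=X-\E X$, the Langevin
equation gives
\begin{equation}\label{key}
\Big\|\int_a^bY_t\,dt\Big\|_{L^2(\Omega)}\le\alpha^{-1}(b-a)^H ,
\end{equation}
and we reduce the analysis of both $Q_n$ and $R_n$ to this inequality. For $Q_n$
we observe that the kernel of $Y_t$ is a positive semidefinite operator. As a
consequence, the variance of $\int_0^nY_t^2\,dt$ is at most a constant times the
variance of $\int_0^nY_t\,dt$. For $R_n$ we write $|t-s|^{2H-2}$ as the mass of
the intervals that contain $s$ and $t$. This bounds a stochastic integral by the
Lebesgue integrals of its integrand, and it covers the three parts of the
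integrand and all values of $H$ at once.

Several ingredients come from earlier work. The representation of the error and
the use of Bessel's inequality are from \cite{DFW}. The passage to almost sure
convergence by hypercontractivity is as in \cite{BEV,NT,ST}. The Langevin
equation is used to bound $\int_0^nY_t\,dt$ in \cite{NT}, and a bound of the type
(\ref{sk}) below appears in \cite[proof of Proposition 7]{ST}, where it is derived
from \cite{T}. The interval representation of $|t-s|^{2H-2}$ is classical. It is
P\'olya's decomposition of a convex function into triangular ones \cite{P}, and it
underlies the construction of fractional Brownian motion from random intervals
\cite{KT}. What we contribute is the reduction to (\ref{key}). We quote only the
construction of the model and textbook facts on multiple integrals.

The paper is arranged as follows. Section 2 recalls the integral with respect to
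$Z$ and compares it with Lebesgue integrals. Section 3 contains the estimates on
$Y$. Strong consistency is proved in Section 4 and the limit theorem in Section 5.
The Appendix states the facts (W1)--(W4) on multiple integrals used in the proofs.

\section{Preliminaries: Integration with respect to the Rosenblatt process}

Fix $H\in(\frac12,1)$ and let $I_q$ be the multiple integral of order $q$ with
respect to a Brownian motion on $\R_+$. We write $\|\cdot\|_2$ for the norm of
$L^2(\Omega)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(\R_+^q)$. Constants $C$ may change from line to line and do not
depend on $n$ or on the time variables.

We use the construction of \cite[Sections 2, 3 and 6]{T}, on which \cite{ST} is
also based. For $f\in L^2(\R_+)$ with bounded support, the transfer operator is
\[
\K f(y_1,y_2)=d_H\int_0^\infty f(u)k_u(y_1)k_u(y_2)\,du,\qquad
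k_u(y)=\Big(\frac uy\Big)^{\frac H2}(u-y)^{\frac H2-1}1_{\{0<y<u\}}.
\]
With the appropriate constant $d_H>0$, it satisfies the isometry
\begin{equation}\label{iso}
2\langle\K f_1,\K f_2\rangle=\iint f_1(s)f_2(t)\rho(t-s)\,ds\,dt,
\qquad \rho(x)=H(2H-1)|x|^{2H-2}.
\end{equation}
The {\it Rosenblatt process} is the continuous version of $Z_t=I_2(\K1_{[0,t]})$.
It is $H$-self-similar, and $\|Z_t-Z_s\|_2=|t-s|^H$. The Skorohod integral of a
process $g$ with respect to $Z$ is
\[
\int_0^ng_t\,dZ_t=\delta^2\big(\K(1_{[0,n]}g)\big),
\]
where $\delta^2$ is the double Skorohod integral with respect to the Brownian
motion. For deterministic $g$ it equals $I_2(\K(1_{[0,n]}g))$.

The next proposition is the only estimate on this integral that we need. It shows
that cancellation in $\int g_t\,dt$ carries over to $\int g_t\,dZ_t$.

\begin{prop}\label{p1}
Let $g_t=m(t)+I_2(G_t)$, $t\ge0$, be a measurable process with
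$\sup_t\|g_t\|_2<\infty$, where $m$ is deterministic and the kernels $G_t$ are
symmetric and jointly measurable. Then $\int_0^ng_t\,dZ_t$ exists and belongs to
the sum of the second and fourth Wiener chaoses. Suppose moreover that, for some
$\beta\in(\frac32-H,1]$,
\begin{equation}\label{hyp}
\Big\|\int_a^bg_t\,dt\Big\|_2\le C(b-a)^\beta\qquad\text{for all }0\le a<b.
\end{equation}
Then $\big\|\int_0^ng_t\,dZ_t\big\|_2\le Cn^{H+\beta-1}$.
\end{prop}

\begin{proof}
For $x,y\in\R_+^2$ put $\Phi(x,y)=\K\big(1_{[0,n]}G_\cdot(x)\big)(y)$. Applying
(\ref{iso}) for almost every $x$ and integrating over $x$ gives
\[
2\|\Phi\|^2=\iint_{[0,n]^2}\langle G_s,G_t\rangle\rho(t-s)\,ds\,dt<\infty .
\]
For almost every $y$ the function $u\mapsto k_u(y_1)k_u(y_2)$ is integrable on
$[0,n]$, so (W1) yields
$\K(1_{[0,n]}g)(y)=\K(1_{[0,n]}m)(y)+I_2(\Phi(\cdot,y))$. By (W3), the integral
$\int_0^ng_t\,dZ_t$ exists and equals $I_2(\K(1_{[0,n]}m))+I_4(\Phi)$. Since
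$\E[g_sg_t]=m(s)m(t)+2\langle G_s,G_t\rangle$, we get from (W1) and (\ref{iso})
\begin{equation}\label{sk}
\Big\|\int_0^ng_t\,dZ_t\Big\|_2^2\le2\|\K(1_{[0,n]}m)\|^2+24\|\Phi\|^2
\le6\iint_{[0,n]^2}\E[g_sg_t]\,\rho(t-s)\,ds\,dt .
\end{equation}

Integrating over $b\ge s\vee t$ and then over $a\le s\wedge t$ shows that, for
$s\ne t$,
\[
|t-s|^{2H-2}=(2-2H)(3-2H)\iint_{-\infty<a<b<\infty}
1_{[a,b]}(s)\,1_{[a,b]}(t)\,(b-a)^{2H-4}\,da\,db .
\]
We insert this into (\ref{sk}). Fubini's theorem applies because $\E[g_sg_t]$ is
bounded and $\rho$ is locally integrable. With $\ell=b-a$ we obtain
\[
\Big\|\int_0^ng_t\,dZ_t\Big\|_2^2\le C\int_0^\infty\ell^{2H-4}\int_\R
\Big\|\int_{[a,a+\ell]\cap[0,n]}g_t\,dt\Big\|_2^2\,da\,d\ell .
\]
The interval $[a,a+\ell]\cap[0,n]$ has length at most $\ell\wedge n$, and it is
empty unless $-\ell\le a\le n$. By (\ref{hyp}), the right-hand side is therefore
at most
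\[
C\int_0^\infty\ell^{2H-4}(n+\ell)(\ell\wedge n)^{2\beta}\,d\ell
=Cn^{2H+2\beta-2}\int_0^\infty x^{2H-4}(1+x)(x\wedge1)^{2\beta}\,dx .
\]
The last integral converges at zero because $\beta>\frac32-H$, and at infinity
because $H<1$.
\end{proof}

\section{The Rosenblatt Ornstein-Uhlenbeck process and its time integrals}

In (\ref{sde}) we assume that $\alpha>0$ and that $\varphi_1,\dots,\varphi_p$ are
bounded, measurable, $1$-periodic and orthonormal in $L^2([0,1])$. The solution is
$X_t=h(t)+Y_t$, where
\[
h(t)=\int_0^te^{-\alpha(t-s)}L(s)\,ds,\qquad
Y_t=\int_0^te^{-\alpha(t-s)}\,dZ_s .
\]
Here $Y$ is the continuous solution of the Langevin equation
$Y_t=Z_t-\alpha\int_0^tY_s\,ds$, see \cite[Proposition 1]{MT}. The function $h$
can be written as
\begin{equation}\label{h}
h(t)=\tilde h(t)-e^{-\alpha t}\tilde h(0),\qquad
\tilde h(t)=\int_0^\infty e^{-\alpha u}L(t-u)\,du,
\end{equation}
and $\tilde h$ is bounded and $1$-periodic. By (\ref{iso}), $\E[Y_sY_t]\ge0$ for
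all $s,t$, and as $t\to\infty$
\begin{equation}\label{var}
\E Y_t^2=\iint_{[0,t]^2}e^{-\alpha(u+w)}\rho(u-w)\,du\,dw\ \uparrow\
\frac1\alpha\int_0^\infty e^{-\alpha x}\rho(x)\,dx
=\alpha^{-2H}H\Gamma(2H)=:\sigma^2 .
\end{equation}

We first prove (\ref{key}), allowing for a bounded weight.

\begin{prop}\label{p2}
For every bounded measurable function $f$ and all $0\le a<b$,
\[
\Big\|\int_a^bf(t)Y_t\,dt\Big\|_2\le\alpha^{-1}\|f\|_\infty(b-a)^H .
\]
\end{prop}

\begin{proof}
As the covariance of $Y$ is nonnegative, it is enough to take $f=1$. The primitive
$U(t)=\int_0^tY_s\,ds$ solves $U'=Z-\alpha U$ with $U(0)=0$. Hence
$U(t)=\int_0^\infty e^{-\alpha u}Z_{(t-u)_+}\,du$, and
\[
\|U(b)-U(a)\|_2\le\int_0^\infty e^{-\alpha u}\|Z_{(b-u)_+}-Z_{(a-u)_+}\|_2\,du
\le\alpha^{-1}(b-a)^H
\]
by Minkowski's inequality.
\end{proof}

Positivity transfers this bound from $Y$ to its square.

\begin{prop}\label{p3}
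For every $n\ge1$,
\[
\Var\Big(\int_0^nY_t^2\,dt\Big)\le14\sigma^2\Big\|\int_0^nY_t\,dt\Big\|_2^2
\le Cn^{2H}.
\]
\end{prop}

\begin{proof}
We have $Y_t=I_2(A_t)$ with $A_t=\K(e^{-\alpha(t-\cdot)}1_{[0,t]})$, and
$\|A_t\|\le\kappa:=\sigma/\sqrt2$ by (\ref{var}). As an integral operator on
$L^2(\R_+)$, the symmetric kernel $A_t$ is positive semidefinite, because
\[
\langle A_t\psi,\psi\rangle
=d_H\int_0^te^{-\alpha(t-u)}\Big(\int_0^uk_u(y)\psi(y)\,dy\Big)^2du\ge0 .
\]
(Fubini's theorem applies since $k_u\ge0$ and
$\langle A_t|\psi|,|\psi|\rangle<\infty$.) Thus, for fixed $s$ and $t$, the
spectral decompositions $A_s=\sum_i\lambda_i\,e_i\otimes e_i$ and
$A_t=\sum_j\nu_j\,f_j\otimes f_j$ have all their eigenvalues in $[0,\kappa]$.
Writing $A_t^2$ for the kernel of the operator square, we obtain
\[
\langle A_s^2,A_t^2\rangle=\sum_{i,j}\lambda_i^2\nu_j^2\langle e_i,f_j\rangle^2
\le\kappa^2\sum_{i,j}\lambda_i\nu_j\langle e_i,f_j\rangle^2
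=\kappa^2\langle A_s,A_t\rangle .
\]
Also $\langle A_s,A_t\rangle^2\le\kappa^2\langle A_s,A_t\rangle$, since
$0\le\langle A_s,A_t\rangle\le\kappa^2$. By (W2),
$Y_t^2-\E Y_t^2=I_4(A_t\otimes A_t)+4I_2(A_t^2)$. Integrating in $t$ and using
(W1), we find
\begin{align*}
\Var\Big(\int_0^nY_t^2\,dt\Big)
&\le\iint_{[0,n]^2}\big(24\langle A_s,A_t\rangle^2
+32\langle A_s^2,A_t^2\rangle\big)\,ds\,dt\\
&\le56\kappa^2\iint_{[0,n]^2}\langle A_s,A_t\rangle\,ds\,dt
=14\sigma^2\Big\|\int_0^nY_t\,dt\Big\|_2^2 .
\end{align*}
The second inequality of the statement is Proposition \ref{p2}.
\end{proof}

\section{The least squares estimator}

\subsection{Definition and representation of the error}

Put $\varphi=(\varphi_1,\dots,\varphi_p)^T$ and
$F_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^T$, so that the drift in (\ref{sde})
is $F_t^T\vartheta$. The estimator of \cite{ST} is
\[
\hat\vartheta_n=Q_n^{-1}P_n,\qquad Q_n=\int_0^nF_tF_t^T\,dt,\qquad
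P_n=\int_0^nF_t\,dX_t .
\]
As there, an integral with respect to $X$ is the Lebesgue integral against the
drift plus the Skorohod integral with respect to $Z$. The latter exists by
Proposition \ref{p1}, which applies to every component of $F$ in view of (\ref{h})
and (\ref{var}). Thus $P_n=Q_n\vartheta+R_n$ with $R_n=\int_0^nF_t\,dZ_t$, and
\begin{equation}\label{err}
\hat\vartheta_n-\vartheta=Q_n^{-1}R_n
\end{equation}
whenever $Q_n$ is invertible. We will see that, almost surely, this is the case
for all large $n$. The value given to $\hat\vartheta_n$ when $Q_n$ is singular is
therefore irrelevant.

\subsection{Strong consistency}

The limit of the Gram matrix is expressed through
\[
\Lambda=\int_0^1\varphi(t)\tilde h(t)\,dt\in\R^p,\qquad
\gamma=\Big(\int_0^1\tilde h(t)^2\,dt+\alpha^{-2H}H\Gamma(2H)-|\Lambda|^2\Big)^{-1}.
\]
By Bessel's inequality, the expression in parentheses is at least $\sigma^2>0$.

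\begin{prop}\label{p4}
Almost surely, $Q_n$ is invertible for all large $n$, and
\begin{equation}\label{Q}
nQ_n^{-1}\longrightarrow Q:=\begin{pmatrix}
Id_p+\gamma\Lambda\Lambda^T&\gamma\Lambda\\
\gamma\Lambda^T&\gamma
\end{pmatrix}.
\end{equation}
\end{prop}

\begin{proof}
By periodicity, (\ref{h}) and (\ref{var}),
\[
\frac1n\E Q_n=\frac1n\int_0^n\begin{pmatrix}
\varphi(t)\varphi(t)^T&-h(t)\varphi(t)\\
-h(t)\varphi(t)^T&h(t)^2+\E Y_t^2
\end{pmatrix}dt
\longrightarrow M:=\begin{pmatrix}
Id_p&-\Lambda\\
-\Lambda^T&\gamma^{-1}+|\Lambda|^2
\end{pmatrix}.
\]
Each entry of $Q_n-\E Q_n$ is zero or one of
\[
-\int_0^n\varphi_i(t)Y_t\,dt,\qquad
2\int_0^nh(t)Y_t\,dt+\int_0^n(Y_t^2-\E Y_t^2)\,dt .
\]
These are sums of multiple integrals of order at most four, and their
$L^2(\Omega)$-norms are $O(n^H)$ by Propositions \ref{p2} and \ref{p3}. Since
$H<1$, (W4) gives $Q_n/n\to M$ almost surely. Block multiplication shows that
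$MQ=Id_{p+1}$, and the claim follows from the continuity of matrix inversion.
\end{proof}

\begin{theorem}\label{t1}
For every $H\in(\frac12,1)$, $\hat\vartheta_n\to\vartheta$ almost surely as
$n\to\infty$.
\end{theorem}

\begin{proof}
The components of $F$ are bounded in $L^2(\Omega)$, so they satisfy (\ref{hyp})
with $\beta=1$. By Proposition \ref{p1}, the components of $R_n/n$ are
$O(n^{H-1})$ in $L^2(\Omega)$, and by (W4) they tend to zero almost surely. Now
apply (\ref{err}) and Proposition \ref{p4}.
\end{proof}

\section{Limit distribution of the estimator}

It remains to show that, on the scale $n^H$, the integrand of $R_n$ can be
replaced by its long-run mean
\[
v=\Big(\int_0^1\varphi_1(t)\,dt,\ \dots,\ \int_0^1\varphi_p(t)\,dt,\
-\int_0^1\tilde h(t)\,dt\Big)^T .
\]

\begin{prop}\label{p5}
As $n\to\infty$, $n^{-H}(R_n-vZ_n)\to0$ in $L^2(\Omega)$.
\end{prop}

\begin{proof}
Fix $\beta$ with $\max(H,\frac32-H)<\beta<1$. We have
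$R_n-vZ_n=\int_0^n(F_t-v)\,dZ_t$. By (\ref{h}), each component $g_t$ of $F_t-v$
has the form $m(t)$ or $m(t)-Y_t$, where $m$ is a bounded periodic function of
mean zero plus a multiple of $e^{-\alpha t}$. In particular, $m$ has a bounded
primitive. Using the boundedness of $\|g_t\|_2$ and Proposition \ref{p2}, we get
\[
\Big\|\int_a^bg_t\,dt\Big\|_2\le C\min\big(b-a,\ 1+(b-a)^H\big)\le C(b-a)^\beta .
\]
Proposition \ref{p1} now gives
$n^{-H}\|\int_0^ng_t\,dZ_t\|_2\le Cn^{\beta-1}\to0$.
\end{proof}

The main theorem follows.

\begin{theorem}\label{t2}
Let $H\in(\frac12,1)$, let $Q$ be the matrix (\ref{Q}), and let $V$ be a
Rosenblatt random variable, that is, one with the law of $Z_1$. Then, as
$n\to\infty$,
\[
n^{1-H}(\hat\vartheta_n-\vartheta)\longrightarrow Qv\,V
\qquad\text{in distribution.}
\]
\end{theorem}

\begin{proof}
By (\ref{err}), on an event whose probability tends to one,
\[
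n^{1-H}(\hat\vartheta_n-\vartheta)
=nQ_n^{-1}\Big(v\,\frac{Z_n}{n^H}+\frac{R_n-vZ_n}{n^H}\Big).
\]
By self-similarity, $n^{-H}Z_n$ has the law of $V$ for every $n$. Propositions
\ref{p4} and \ref{p5} and Slutsky's lemma complete the proof.
\end{proof}

\begin{remark}\rm
Theorems \ref{t1} and \ref{t2} are Theorems 1 and 2 of \cite{ST}, up to the
correction of one sign. In both papers $Q$ stands for the limit of $nQ_n^{-1}$.
In \cite[(28)]{ST}, following \cite[Proposition 3.2]{DFW}, its off-diagonal blocks
are printed as $-\gamma\Lambda$ and $-\gamma\Lambda^T$. The identity
$MQ=Id_{p+1}$ shows that they must be $\gamma\Lambda$ and $\gamma\Lambda^T$. The
sign does affect the limit. For $p=1$ and $\varphi_1=1$ we have
$\Lambda=\mu_1/\alpha$ and $v=(1,-\Lambda)^T$, so $Qv=(1,0)^T$, whereas the
printed matrix would give $(1+2\gamma\Lambda^2,-2\gamma\Lambda)^T$.
\end{remark}

\section{Appendix: Facts on multiple Wiener-It\^o integrals}

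The following results can be found in \cite[Section 1.1.2, Propositions 1.1.3 and
1.3.7]{N} and \cite[Corollary 2.8.14]{NP}.

\begin{itemize}
\item[(W1)] {\bf Isometry.} Multiple integrals of positive order are centered, and
those of different orders are orthogonal. For symmetric $f,g\in L^2(\R_+^q)$ one
has $\E[I_q(f)I_q(g)]=q!\langle f,g\rangle$, and for every $f\in L^2(\R_+^q)$ one
has $\|I_q(f)\|_2^2\le q!\|f\|^2$. Being a bounded linear map, $I_q$ commutes with
Bochner integrals of kernels.

\item[(W2)] {\bf Product formula.} Let $A\in L^2(\R_+^2)$ be symmetric and let
$A^2(x,y)=\int A(x,z)A(z,y)\,dz$. Then
\[
I_2(A)^2=I_4(A\otimes A)+4I_2(A^2)+2\|A\|^2 .
\]

\item[(W3)] {\bf Skorohod integral of a multiple integral.} Let $q\ge0$ and
$\Phi\in L^2(\R_+^q\times\R_+^2)$. Then the field $y\mapsto I_q(\Phi(\cdot,y))$ is
twice Skorohod integrable, and its double Skorohod integral is $I_{q+2}(\Phi)$.

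\item[(W4)] {\bf Hypercontractivity.} For every $r\ge2$ there is a constant $c_r$
such that $\E|\xi|^r\le c_r\|\xi\|_2^r$ whenever $\xi$ is a sum of multiple
integrals of order at most four. Consequently, if $\xi_n$ are such sums and
$\|\xi_n\|_2=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then $\xi_n\to0$
almost surely. Indeed, $\E\sum_n|\xi_n|^r<\infty$ as soon as $r\varepsilon>1$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BEV} S. Bajja, K. Es-Sebaiy and L. Viitasaari (2017): Least squares
estimator of fractional Ornstein-Uhlenbeck processes with periodic mean.
{\it J. Korean Statist. Soc.} 46. arXiv:1609.08199.

\bibitem{DFK} H. Dehling, B. Franke and T. Kott (2010): Drift estimation for a
periodic mean reversion process. {\it Stat. Inference Stoch. Process.} 13,
175--192.

\bibitem{DFW} H. Dehling, B. Franke and J. H. C. Woerner (2017): Estimating drift
parameters in a fractional Ornstein Uhlenbeck process with periodic mean.
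{\it Stat. Inference Stoch. Process.} 20. Cited in the version arXiv:1509.03163.

\bibitem{GNNS} V. Garino, I. Nourdin, D. Nualart and M. Salamat (2021): Limit
theorems for integral functionals of Hermite-driven processes. {\it Bernoulli} 27.
arXiv:2006.03815.

\bibitem{HN} Y. Hu and D. Nualart (2010): Parameter estimation for fractional
Ornstein-Uhlenbeck processes. {\it Statist. Probab. Lett.} 80, 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou (2019): Parameter estimation for
fractional Ornstein-Uhlenbeck processes of general Hurst parameter.
{\it Stat. Inference Stoch. Process.} 22. arXiv:1703.09372.

\bibitem{KT} I. Kaj and M. S. Taqqu (2008): Convergence to fractional Brownian
motion and to the Telecom process: the integral representation approach. In
{\it In and Out of Equilibrium 2}, Birkh\"auser.

\bibitem{MT} M. Maejima and C. A. Tudor (2007): Wiener integrals with respect to
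the Hermite process and a non-central limit theorem. {\it Stoch. Anal. Appl.} 25,
1043--1056.

\bibitem{NP} I. Nourdin and G. Peccati (2012): {\it Normal Approximations with
Malliavin Calculus}. Cambridge University Press.

\bibitem{NT} I. Nourdin and T. T. D. Tran (2019): Statistical inference for
Vasicek-type model driven by Hermite processes. {\it Stochastic Process. Appl.}
129. arXiv:1712.05915.

\bibitem{N} D. Nualart (2006): {\it The Malliavin Calculus and Related Topics},
second edition. Springer.

\bibitem{P} G. P\'olya (1949): Remarks on characteristic functions. In
{\it Proceedings of the Berkeley Symposium on Mathematical Statistics and
Probability}, University of California Press.

\bibitem{ST} R. Shevchenko and C. A. Tudor (2019): Parameter estimation for the
Rosenblatt Ornstein-Uhlenbeck process with periodic mean. arXiv:1903.02376.

\bibitem{Tr} T. T. D. Tran (2018): Non-central limit theorems for quadratic
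functionals of Hermite-driven long memory moving average processes.
{\it Stoch. Dyn.} 18. arXiv:1607.08278.

\bibitem{T} C. A. Tudor (2008): Analysis of the Rosenblatt process.
{\it ESAIM Probab. Stat.} 12, 230--257. Cited in the version arXiv:math/0606602.

\end{thebibliography}

\end{document}
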